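# Uniform convergence rates for series estimators: two models in which no fixed basis is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Jong (2002) obtained a suboptimal uniform convergence rate for regression splines, and suggested that the bias responsible might be common to all series estimators. For Hölder classes in fixed dimension this has been disproved. I show that it is true in two other standard models. The results concern worst-case error, with normal disturbances, a regressor density known only to lie between two positive constants, and a nonrandom basis. The first model is additive, with $s$ derivatives and $r$ regressors, where $r$ grows like a power of $n$ below $n^{1-1/(2s)}$. Up to a logarithmic factor, I find the best uniform rate over all bases and quadratic penalties that satisfy a standard growth condition. It is polynomially slower than the minimax rate, and for $r\ge n^{1/(2s)}$ the error per regressor is de Jong's rate. The second model has two regressors and bounded mixed derivatives. There, every unpenalized series estimator misses the minimax rate by a factor of at least $\exp(c\sqrt{\log n})$.

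JEL classification codes: C14; C21.

Keywords and phrases: series estimation, uniform convergence, additive models, mixed smoothness, lower bounds.

## 1 Introduction

Improving on Newey (1997), de Jong (2002) bounds the uniform error of a $K$-term regression spline, for one regressor and $s$ derivatives, by
$$O_P\big(K^{1/2-s}+(K\log n/n)^{1/2}\big).\tag{1}$$
The best $K$ gives $(\log n/n)^{(2s-1)/(4s)}$, which is slower than the optimal rate $(\log n/n)^{s/(2s+1)}$ of Stone (1982). De Jong traces the gap to the difference between best $L_2$ approximation and best uniform approximation. He asks whether some basis closes the gap, or whether the gap is a general feature of series estimation.

For Hölder classes in fixed dimension, local bases such as splines and wavelets close it; see Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015). The negative results that I know of concern particular bases. Peng (2026) shows that ridge regression on Legendre polynomials is suboptimal. Maran and Szepesvári (2026) construct bases whose uniform stability is destroyed by a bounded change of the regressor density. These results leave open whether a well-chosen basis always removes the problem.

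This paper shows that it does not. The main result concerns the additive model of Stone (1985) with polynomially many regressors, normal disturbances, and an unknown joint density bounded above and below. Under a standard growth condition, every nonrandom basis, with any quadratic penalty, loses a power of $n$ in the worst case. With enough regressors the optimized rate (1) is, up to logarithms, the best possible error per regressor for such estimators. For $s\ge2$ there is a range of dimensions in which the worst-case error of all of them diverges, although a uniformly consistent estimator exists. A second result shows that a loss larger than every power of $\log n$ already occurs with two regressors, for every unpenalized series estimator, under mixed smoothness.

The estimator used for comparison fits too many terms and then smooths the fit. For additive models this idea is due to Horowitz and Mammen (2004), and Gregory, Mammen and Wahl (2021) develop it in high dimensions. The contribution here is the lower bounds, which show that a change of basis cannot replace such a second step.

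## 2 Definitions and main results

Let $\mathcal X=[0,1]^r$, and write $x=(x^{(1)},\dots,x^{(r)})$. As in de Jong (2002), $|g|_d$ is the largest supremum norm of the derivatives of $g$ of order at most $d$. An integer $s\ge1$ and a number $A>1$ are fixed throughout, and $A$ may be arbitrarily close to one. The letters $c$ and $C$ denote positive constants that depend only on $s$ and $A$.

**Assumption 1** *The pairs $(y_i,x_i)$, $i=1,\dots,n$, are i.i.d., and $y_i=g(x_i)+\varepsilon_i$ with $\varepsilon_i$ standard normal and independent of $x_i$. The density $f$ of $x_i$ belongs to the set $\mathcal F$ of densities on $\mathcal X$ with $1/A\le f\le A$.*

**Assumption 2** *The function $g$ belongs to $\mathcal G=\{\sum_{j=1}^r g_j(x^{(j)}):|g_j|_s\le1\}$, and $r=r(n)=o((n/\log n)^{1-1/(2s)})$.*

The accuracy of an estimator $\tilde g$ is measured by the worst-case upper quartile of its uniform error,
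$$R_n(\tilde g)=\inf\Big\{t:\sup_{f\in\mathcal F,\,g\in\mathcal G}\Pr(|\tilde g-g|_0>t)\le1/4\Big\}.$$
For an additive estimator, $R_n/r$ essentially measures the average uniform error of the components. Indeed, if $h=h_0+\sum_jh_j(x^{(j)})$ with $\int h_j=0$, then $\frac12\sum_j|h_j|_0\le|h|_0\le|h_0|+\sum_j|h_j|_0$.

A *basis* is any bounded measurable map $p:\mathcal X\to\mathbb R^K$. It need not be additive or continuous. A *penalty* is any positive semidefinite $K\times K$ matrix $\Omega$. Both are nonrandom, and they may depend on $n,r,s,A$ but not on $f$ or $g$. With $P=[p(x_1),\dots,p(x_n)]'$ and $Y=(y_1,\dots,y_n)'$, the series estimator is
$$\hat g(x)=p(x)'(P'P+n\Omega)^{-1}P'Y.$$
Its error is taken to be infinite when the inverse does not exist. The ordinary series estimator has $\Omega=0$.

Put $Q=\int pp'\,dx+\Omega$ and $\zeta^2=\sup_xp(x)'Q^{-1}p(x)$. If $Q$ is singular then $R_n(\hat g)=\infty$, so I disregard that case. The growth condition is
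$$K\le n,\qquad \zeta^2\log n\le c_0n,\tag{2}$$
where $c_0$ is a small absolute constant. When $K\ge\log n$, it follows for large $n$ from the condition $\zeta^2K/n\to0$ that Newey and de Jong impose on unpenalized estimators. Finally, define
$$\tau_n=(\log n/n)^{s/(2s+1)},\qquad \rho_n=\min\big\{r^{1/(4s+2)}\tau_n,\ (\log n/n)^{(2s-1)/(4s)}\big\}.$$

**Theorem 1** *Under Assumptions 1 and 2, the following hold for all large $n$.*

*(i) For every basis and penalty satisfying (2),*
$$R_n(\hat g)\ge c\,r\rho_n(\log n)^{-5/2}.$$

*(ii) For $\Omega=0$ and every basis, whether or not (2) holds,*
$$R_n(\hat g)\ge c\min\{r\rho_n(\log n)^{-5/2},\ (\log n)^{-1/2}\}.$$

Section 3 shows that regression splines satisfying (2) attain $r\rho_n$, so part (i) is sharp up to its logarithmic factor. Other estimators do better.

**Theorem 2** *Under Assumptions 1 and 2, for all large $n$, $c\,r\tau_n\le\inf_{\tilde g}R_n(\tilde g)\le Cr\tau_n$, where the infimum is over all estimators.*

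To compare the theorems, let $r=\lfloor n^\nu\rfloor$ with $0<\nu<1-1/(2s)$. The error of the best series estimator satisfying (2) exceeds the minimax error by the factor
$$n^{\min\{\nu,\,1/(2s)\}/(4s+2)+o(1)}.$$
If $\nu<s/(2s+1)$, which is the range in which uniform consistency is possible, part (ii) gives a polynomial loss for every unpenalized series estimator. If $s\ge2$ and $(2s-1)/(4s)<\nu<s/(2s+1)$, the minimax error tends to zero, while $R_n(\hat g)\to\infty$ for every sequence of bases and penalties satisfying (2).

The unfavorable $f$ and $g$ in these lower bounds may depend on $n$ and on the estimator. Bases or penalties selected from the same data are not covered.

## 3 Regression splines

Let $S_m$ be the space of splines of degree $s$ on $m$ equal subintervals of $[0,1]$. Let $V_m=\{\sum_jv_j(x^{(j)}):v_j\in S_m\}$, and let $\hat g_m$ be the unpenalized series estimator on $V_m$. Write $T_m$ for the orthogonal projection onto $V_m$ with respect to Lebesgue measure.

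Let $m_0$, $m_1$ and $m_*$ be the largest powers of two not exceeding, respectively,
$$(n/\log n)^{1/(2s+1)},\qquad (n/\log n)^{1/(2s)},\qquad \min\{(rn/\log n)^{1/(2s+1)},\,(n/\log n)^{1/(2s)}\}.$$

**Theorem 3** *Under Assumptions 1 and 2, the space $V_{m_*}$ satisfies (2) for large $n$. Uniformly over $\mathcal F\times\mathcal G$,*
$$|\hat g_{m_*}-g|_0=O_P(r\rho_n),\qquad |T_{m_0}\hat g_{m_1}-g|_0=O_P(r\tau_n).$$

The first rate balances the stochastic error per regressor, $(m\log n/n)^{1/2}$, against the bias per regressor,
$$b(m)=m^{-s}\min(r,m)^{1/2}.$$
Both are of exact order $\rho_n$ at $m=m_*$. For fixed $r$, $b(m)$ has the order of the best approximation error. For $r\ge m$ it is the first term of (1).

## 4 Two regressors

A loss also occurs in fixed dimension. In this section $R_n$ refers to the following class.

**Assumption 3** *$r=2$, and $\mathcal G=\{g:|g|_{\rm mix}\le1\}$, where $|g|_{\rm mix}=\max_{0\le k,l\le s}|\partial_1^k\partial_2^lg|_0$.*

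**Theorem 4** *Under Assumptions 1 and 3, for all large $n$, for $\Omega=0$ and every basis,*
$$R_n(\hat g)\ge n^{-s/(2s+1)}\exp\big(c\sqrt{\log n}\big).$$
*There is an estimator $\tilde g$ with $R_n(\tilde g)\le Cn^{-s/(2s+1)}(\log n)^2$.*

## 5 Mathematical proofs

A linear change of basis reduces us to $Q=I$, so that $\zeta=\sup_x\|p(x)\|$. Put $\kappa=\zeta^2/n$. Matrix norms are operator norms, and $\|h\|_2$ is the Lebesgue $L_2$ norm. For a list $Z$ of points of $\mathcal X$, of any length, define
$$Q_Z=\Omega+n^{-1}\sum_{z\in Z}p(z)p(z)',\qquad H_Zg=p'Q_Z^{-1}n^{-1}\sum_{z\in Z}p(z)g(z).$$
With $X=(x_1,\dots,x_n)$ we have $\hat g=H_Xg+H_X\varepsilon$, in the obvious notation. Because $\varepsilon$ is symmetric,
$$\Pr\big(|\hat g-g|_0\ge|g-H_Xg|_0\ \big|\ X\big)\ge1/2.\tag{3}$$
For a positive weight $w$, $\Pi_w$ is the $L_2(w\,dx)$ projection onto the span of $p$, and $\Pi=\Pi_1$.

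Seven lemmas precede the proofs of the theorems. The idea behind Theorem 1 is as follows. A number $\alpha_m$ measures the fraction of the additive functions at resolution $1/m$ that the estimator reproduces. Small bias forces $\alpha_1\approx1$, and small noise forces $\alpha_{m_*}\approx0$. But if the bias is small under *every* density, then $\alpha_m$ can hardly change when $m$ doubles.

**Lemma 1** *Let $K\le n$. (i) If $\kappa\log n\to0$, then $\|Q_X-EQ_X\|=o_P(1)$ uniformly over $\mathcal F$. (ii) Let $D=\|Q_X-I\|$ and $M=\lceil20\log n\rceil$. If (2) holds with $c_0$ small enough and $|f-1|\le1/8$, then $E[e^{MD}1\{D>1/4\}]\le n^{-20}$ for large $n$.*

**Proof of Lemma 1:**

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$\Pr(\|Q_X-EQ_X\|>t)\le2K\exp\Big(-\frac{t^2}{2\kappa(\sup f+t/3)}\Big),$$
which proves (i). In (ii), $\|EQ_X-I\|\le1/8$. For $t\ge1/4$ it follows that $\Pr(D>t)\le2n\exp(-t/(40\kappa))\le2n^{1-t/(40c_0)}$. Integrating this tail bound proves (ii). ∎

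**Lemma 2** *Let $\Omega=0$. (i) $R_n(\hat g)\ge\zeta/(8\sqrt n)$. (ii) Suppose $\kappa\log n\to0$. Uniformly over $f\in\mathcal F$ and nonrandom functions $h$,*
$$\|H_Xh\|_2=O_P(\|h\|_2),\qquad\text{and}\qquad |H_Xh|_0=O_P(\zeta^2n^{-1/2}\|h\|_2)\ \text{ if }\Pi_fh=0.\tag{4}$$
*With probability tending to one, the coefficients of $H_X\varepsilon$ have conditional covariance at most $(2A/n)I$.*

**Proof of Lemma 2:**

For (i), take $f=1$ and $g=0$. Choose $x$ with $\|p(x)\|\ge\zeta/2$, and put $a=p(x)/\|p(x)\|$. With probability at least $3/4$, $a'P'Pa\le4n$. In that case either $P'P$ is singular, or
$$\mathrm{Var}(\hat g(x)|X)\ge\|p(x)\|^2/(a'P'Pa)\ge\zeta^2/(16n).$$
A centered normal variable exceeds half its standard deviation in absolute value with probability above $0.6$, and (i) follows.

For (ii), note that $K\le\zeta^2$. By Lemma 1, $Q_X\ge I/(2A)$ with probability tending to one. This gives the covariance bound. It also gives the first part of (4), since $H_X$ contracts the empirical norm. The second part follows as in de Jong's Lemma 2: the vectors $p(x_i)h(x_i)$ have mean zero, so $E\|n^{-1}\sum_ip(x_i)h(x_i)\|^2\le A\zeta^2\|h\|_2^2/n$. ∎

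Lemmas 3 to 6 assume the conditions of Theorem 1(i), that $n$ is large, and that
$$\Delta=R_n(\hat g)+1/n$$
is finite. Put $\delta=\min(1/8,1-1/A)$, so that every density with $|f-1|\le\delta$ is in $\mathcal F$.

In these lemmas I replace $Q_Z^{-1}$ by zero whenever $\|Q_Z-I\|>1/2$. Then $|H_Zg|_0\le n|g|_0$ for all lists of at most $n+1$ points. On the event $D\le1/4$ this convention affects neither $X$ nor any list obtained from $X$ by adding or deleting up to two points. That event fails with probability at most $n^{-20}$. Also, by Assumption 2, $rm_1\log n/n\to0$.

**Lemma 3** *If $g\in\mathcal G$ and $|f-1|\le\delta$, then $E|g-H_Xg|_0\le2\Delta$.*

**Proof of Lemma 3:**

Let $e=g-H_Xg$ and $W=|e|_0$. Let $e^i$ and $W^i$ be the same objects after $x_i$ is replaced by an independent copy $x_i^*$. When $D\le1/4$, subtracting the two sets of normal equations gives
$$e(x)-e^i(x)=n^{-1}\big[k_x(x_i^*)e^i(x_i^*)-k_x(x_i)e^i(x_i)\big],\qquad k_x(\cdot)=p(x)'Q_X^{-1}p(\cdot).$$
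Moreover, $\sum_ik_x(x_i)^2\le2n\zeta^2$ and $E[k_x(x_i^*)^2|X]\le8\zeta^2$. Let $|e(x)|$ approach $W$, and note that $|e^i|_0\le W$ whenever $W-W^i$ is positive. This yields
$$\sum_iE[(W-W^i)_+^2|X]\le20\kappa W^2\qquad\text{if }D\le1/4.$$
In all cases $W\le2n^2$. The Efron–Stein inequality $\mathrm{Var}\,W\le\sum_iE(W-W^i)_+^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) therefore gives
$$\mathrm{Var}\,W\le20\kappa EW^2+n^{-10}.$$
If $EW>2\Delta$, Chebyshev's inequality implies $\Pr(W\le\Delta)\le C(\kappa+n^{-8})$. But (3) and the definition of $\Delta$ imply $\Pr(W>\Delta)\le1/2+n^{-20}$. These bounds are incompatible for large $n$. ∎

Now let $Z=(z_1,\dots,z_{n+1})$ be i.i.d. uniform on $\mathcal X$, and let $\bar Z=(z_2,\dots,z_{n+1})$. The hat matrix $\mathbf H$ has entries $h_{il}=n^{-1}p(z_i)'Q_Z^{-1}p(z_l)$. It satisfies $0\le\mathbf H\le I$ and $h_{ii}\le2\kappa\le1/2$. For a function $g$, put $e_i=(g-H_Zg)(z_i)$ and $\bar e_i=(g-H_{\bar Z}g)(z_i)$. The leave-one-out formulas are
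$$e_1=(1-h_{11})\bar e_1,\qquad e_2=\bar e_2-h_{12}\bar e_1,\qquad \sum_{i\ne1}h_{1i}g(z_i)=(1-h_{11})H_{\bar Z}g(z_1).\tag{5}$$
They hold outside an event of probability $n^{-20}$. I use them only inside expectations of variables that are $O(n^{10})$, and I omit the resulting errors of order $n^{-10}$. Define the bilinear form
$$\Lambda(g,U)=E\Big[\frac{e_1}{1-h_{11}}\sum_{i\ne1}h_{1i}U(z_i,z_1)\Big].$$

The next lemma differentiates the bias with respect to the density. It bounds the derivative through a polynomial of low degree, as in the polynomial method of Nisan and Szegedy (1994).

**Lemma 4** *Let $g\in\mathcal G$, $|U|\le1$, and $\int U(x,z)\,dz=0$ for every $x$. Then $|\Lambda(g,U)|\le C\Delta\log n$.*

**Proof of Lemma 4:**

Fix $x$ and put $u=U(x,\cdot)$. Let $E_\lambda$ denote expectation when $X$ is drawn from the density $1+\lambda u$, where $|\lambda|\le\delta$. Define
$$\Phi=(g-H_{(X,x)}g)(x),$$
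and let $\Phi_M$ be obtained by replacing $Q_{(X,x)}^{-1}$ with $\sum_{l=0}^{M-1}(I-Q_{(X,x)})^l$.

If $D\le1/4$, then $|\Phi-\Phi_M|\le n^22^{-M}$. On that event the first leave-one-out formula also gives $|\Phi|\le|g-H_Xg|_0$. If $D>1/4$, then $|\Phi|$ and $|\Phi_M|$ are at most $n^3e^{MD}$. Lemmas 1 and 3 now give
$$E_\lambda|\Phi-\Phi_M|\le n^{-10},\qquad |E_\lambda\Phi_M|\le3\Delta.$$

The statistic $\Phi_M$ is a sum of terms that each involve at most $M$ observations. Since $\int u=0$, the function $F(\lambda)=E_\lambda\Phi_M$ is a polynomial of degree at most $M$. Bernstein's inequality for polynomials gives
$$|F'(0)|\le(M/\delta)\max_{|\lambda|\le\delta}|F(\lambda)|\le3M\Delta/\delta.$$
By symmetry in the observations, $F'(0)=nE_0[u(x_1)\Phi_M]$. Hence $|nE_0[u(x_1)\Phi]|\le C\Delta\log n$. Integrating over $x$, we obtain
$$|nE[U(z_2,z_1)e_2]|\le C\Delta\log n.$$
The variable $\bar e_2$ does not involve $z_1$, so $E[U(z_2,z_1)\bar e_2]=0$. By (5) and exchangeability, $nE[U(z_2,z_1)e_2]=-\Lambda(g,U)$. ∎

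Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. For each $m$, the $rm$ functions
$$\psi_{jk}^m(x)=m^{1/2}\psi(mx^{(j)}-k),\qquad 1\le j\le r,\quad 0\le k<m,$$
are orthonormal. Write $g_\xi^m=\sum_{j,k}\xi_{jk}\psi^m_{jk}$. If all $|\xi_{jk}|\le1$, then $cm^{-s-1/2}g^m_\xi\in\mathcal G$. Define
$$t_m(x,z)=\sum_{j,k}\psi^m_{jk}(x)\psi^m_{jk}(z),\qquad \theta_m=\frac{t_m(z_1,z_1)}{rm},\qquad \alpha_m=\frac1{rm}\sum_{j,k}\psi^m_{jk}(z_1)\,(H_{\bar Z}\psi^m_{jk})(z_1).$$
The variable $\theta_m$ is an average of $r$ independent bounded variables with mean one. Thus
$$0\le\theta_m\le C,\qquad E(\theta_m-1)^2\le C/r.\tag{6}$$

**Lemma 5** *Let $\eta_m=(\log n)^{5/2}\Delta/(r\,b(m))$. If $2m\le m_*$ and $\eta_m\le1$, then*
$$E(\alpha_m-\alpha_{2m})^2\le C(\eta_m+r^{-1/2}).$$

**Proof of Lemma 5:**

Let $l,l'\in\{m,2m\}$, and let $\xi$ be a vector of signs. Put
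$$g=g_\xi^{l'},\qquad U_0(x,z)=t_l(x,z)g(z),\qquad \phi(x)=\int U_0(x,z)\,dz.$$
For fixed $x$ and uniform $z$, both $t_l(x,z)$ and $g(z)$ are sums of $r$ independent centered terms. The terms of $t_l$ are bounded by $Cm$ and have variance at most $Cm$. The terms of $g$ are bounded by $Cm^{1/2}$. By the tail inequalities of Bernstein and Hoeffding, outside a set of $z$ of measure $n^{-10}$,
$$|U_0(x,z)|\le B_0:=C(\log n)^{3/2}m\,(r\max(r,m))^{1/2}.$$

Truncate $U_0$ at $\pm B_0$, center it in $z$, divide by $2B_0$, and apply Lemma 4 to $cm^{-s-1/2}g$. The truncation changes $\Lambda(g,U_0-\phi)$ by $o(1)$, because $|U_0|\le Cn^2$, $|e_1|\le Cn^2$ and $|h_{1i}|\le1$. Therefore
$$|\Lambda(g,U_0-\phi)|\le Cm^{s+1/2}B_0\Delta\log n+1.\tag{7}$$

Next, $\phi$ is an orthogonal projection of $g$, so $\|\phi\|_2^2\le\|g\|_2^2=rl'$. By exchangeability, $\Lambda(g,\phi)$ is the expectation of
$$(n+1)^{-1}\sum_{k\ne i}\frac{e_k}{1-h_{kk}}h_{ki}\phi(z_i).$$
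Both $I-\mathbf H$ and $\mathbf H-\operatorname{diag}\mathbf H$ have norm at most one. Hence
$$|\Lambda(g,\phi)|\le2\|g\|_2\|\phi\|_2\le2rl'.\tag{8}$$

Now average over independent uniform signs $\xi$. With $\omega=1-h_{11}\in[1/2,1]$, the formulas (5) give
$$\sum_{i\ne1}h_{1i}t_l(z_i,z_1)=\omega\,rl\,\alpha_l,\qquad E_\xi[\bar e_1g(z_1)]=rl'(\theta_{l'}-\alpha_{l'}).$$
Thus $E_\xi\Lambda(g,U_0)=r^2ll'\,E[\omega\alpha_l(\theta_{l'}-\alpha_{l'})]$. Dividing (7) and (8) by $r^2ll'$, we find
$$|E[\omega\alpha_l(\theta_{l'}-\alpha_{l'})]|\le C(\eta_m+1/r).$$
The case $l=l'$, together with (6), shows that $E\alpha_l^2\le C$. By (6) and the Cauchy–Schwarz inequality, it follows that
$$|E[\omega\alpha_l(1-\alpha_{l'})]|\le C(\eta_m+r^{-1/2})$$
for all four choices of $(l,l')$. The lemma now follows from $\omega\ge1/2$ and the identity
$$(a-a')^2=a(1-a')+a'(1-a)-a(1-a)-a'(1-a').\qquad∎$$

**Lemma 6** *We have $E|\alpha_1-1|\le C(\Delta/r+r^{-1/2})$. With probability at least $1/3$,*
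$$E\big(|\alpha_{m_*}|\ \big|\ \bar Z\big)\le C(\Delta/r)(n/m_*)^{1/2}.$$

**Proof of Lemma 6:**

For every $z$, $c\,t_1(\cdot,z)\in\mathcal G$. Lemma 3, applied conditionally on $z_1$, gives $E|\alpha_1-\theta_1|\le C\Delta/r$. The first claim follows from (6).

For the second claim, take $f=1$, $g=0$, $X=\bar Z$ and $m=m_*$. By Markov's inequality, $\Pr(|\hat g|_0>\Delta\,|\,X)\le1/2$ with probability at least $1/2$. The mean of a seminorm of a centered Gaussian vector is at most an absolute constant times its median. Let $\Psi$ be the $n\times rm$ matrix with entries $\psi^m_{jk}(x_i)$. By Lemma 1(i), applied to these functions, $\Psi'\Psi\le2nI$ with probability tending to one. So with probability at least $1/3$ we have, simultaneously,
$$D\le1/4,\qquad \Psi\Psi'\le2nI,\qquad E_\varepsilon|H_X\varepsilon|_0\le C\Delta.$$

Fix such an $X$. The vector $\varepsilon$ is distributed as $(2n)^{-1/2}\Psi\gamma$ plus an independent centered vector, where $\gamma$ is standard normal. Apply Jensen's inequality first to that vector, and then to the absolute values of the entries of $\gamma$. For uniform signs $\xi$ this gives
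$$E_\xi|H_Xg_\xi^m|_0\le C\Delta\sqrt n.$$
With $c_1=1/|\psi|_0$, the Riesz product
$$\pi_\xi(z)=\prod_{j=1}^r\Big(1+c_1m^{-1/2}\sum_k\xi_{jk}\psi^m_{jk}(z)\Big)$$
is a probability density, and $E_\xi[\xi_{jk}\pi_\xi(z)]=c_1m^{-1/2}\psi^m_{jk}(z)$. Consequently,
$$c_1rm^{1/2}E\big(|\alpha_m|\ \big|\ \bar Z\big)=\int\big|E_\xi[\pi_\xi(z)H_Xg^m_\xi(z)]\big|\,dz\le E_\xi|H_Xg^m_\xi|_0\le C\Delta\sqrt n.\qquad∎$$

The last lemma is needed only for Theorem 4. Its proof changes the density on narrower and narrower strips, and each change increases the size of the residual on the next strip by a fixed factor.

**Lemma 7** *Let $r=2$, $\Omega=0$ and $\zeta^2\le N$. Put $\beta=\sup\{|g-\Pi_fg|_0:f\in\mathcal F,\ |g|_{\rm mix}\le1\}$. If $N\ge C$, then $\beta\ge N^{-s}\exp(c\sqrt{\log N})$.*

**Proof of Lemma 7:**

Fix $\epsilon\in(0,1/2]$ with $(1+\epsilon)/(1-\epsilon)\le A$. Every weight with $|w-1|\le\epsilon$ is proportional to a member of $\mathcal F$. For such a weight, the normal equations imply
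$$\|\Pi_wh\|_2\le2\|\Pi(wh)\|_2.\tag{9}$$
Let $B$ be the least even integer above $\exp\sqrt{\log N}$, and let $J=\lfloor\frac14\sqrt{\log N}\rfloor$. We may assume $\beta\le N^{-s}B^{1/2}$, since otherwise the claim holds. Put
$$h_0=(N\log^2N)^{-1},\qquad h_t=B^{2t+1}/N,\qquad \ell_t=B^{-2t}\quad(t\ge1).$$
Then $h_J\le1$, $\ell_th_t=B/N$, and $\ell_th_{t-1}\le1/(BN)$.

*Random functions.* Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$. With independent uniform signs $\xi_{tk}$, let
$$q_t(x)=\sum_k\xi_{tk}\chi(x^{(2)}/h_t-k).$$
Then $Eq_t(x)^2=1$ and $|q_t|\le\sqrt2$.

Let $I_1=[0,\ell_1]$. Independently of the signs, choose $I_{t+1}$ uniformly from the intervals of length $\ell_{t+1}$ that tile the middle half of $I_t$. Write $\mathcal S_t=I_t\times[0,1]$. Let $\varphi_t$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported in $I_t$ and equal to one on its middle half.

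Put $\mu=\epsilon/32$, $\sigma_t=(1+\mu^2)^{t/2}$, $a_0=1$, and $a_t=\mu\sigma_{t-1}$ for $t\ge1$. Define
$$g=q_0,\qquad v_t=a_t\varphi_t(x^{(1)})q_t,\qquad W_t=\sum_{i=0}^ta_iq_i,\qquad \phi_t=g-\Pi g+\sum_{i=1}^tv_i.$$
Then $EW_t(x)^2=\sigma_t^2$, and $\phi_t=W_t-\Pi g$ on $\mathcal S_{t+1}$. Since $|v_t|_{\rm mix}\le Ca_t(N/B)^s$, for $|w-1|\le\epsilon$ we have
$$|v_t-\Pi_wv_t|_0\le Ca_tB^{-1/2}.\tag{10}$$

For each $x$, $\Pi g(x)$ is a linear combination of independent signs. By the Cauchy–Schwarz inequality its variance is at most $2h_0\zeta^2\le2/\log^2N$. Let $G=\{x:|\Pi g(x)|\le1/8\}$. Hoeffding's inequality gives $\Pr(x\notin G)\le1/B$ for every $x$.

*Weights.* Let $\Gamma_t(x)$ be the indicator of $|W_{t-1}(x)|\ge\sigma_{t-1}/2$, divided by the probability of that event. Since $EW_{t-1}^4\le3\sigma_{t-1}^4$, the Paley–Zygmund inequality gives $\Gamma_t\le16/3$. Define
$$u_t=-1_Gv_t\Gamma_t/\phi_t,$$
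with $u_t=0$ where the numerator vanishes. Elsewhere
$$|\phi_t|\ge\sigma_{t-1}/2-1/8-\sqrt2a_t\ge\sigma_{t-1}/4,$$
and so $|u_t|\le\epsilon$. Starting from $w_0=1$, put
$$w_t^*=w_{t-1}+u_t,\qquad w_t=w_t^*-1_{\mathcal S_{t+1}}u_t.$$
By induction $w_t=1$ on $\mathcal S_{t+1}$, and all these weights are within $\epsilon$ of one.

Write the residuals as $g-\Pi_{w_t}g=\phi_t+d_t$ and $g-\Pi_{w^*_t}g=\phi_t+d^*_t$, so that $d_0=0$. I will show that $d_t$ is small in terms of the seminorms $[h]_t=(\ell_t^{-1}E\int_{\mathcal S_t}h^2)^{1/2}$.

*A variance bound.* Suppose that a random function $h$ is supported in $\mathcal S_t$ and bounded by $a$. Suppose also that, given the strips, $Eh(x)h(z)=0$ whenever $|x^{(2)}-z^{(2)}|\ge2h_{t-1}$. Since $\|\Pi h\|_2^2=\iint p(x)'p(z)h(x)h(z)\,dx\,dz$,
$$E\|\Pi h\|_2^2\le4Na^2\ell_t^2h_{t-1}\le4a^2\ell_t/B.\tag{11}$$

*First half of a step.* Applying $I-\Pi_{w_t^*}$ to the preceding residual gives
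$$d_t^*=d_{t-1}-(v_t-\Pi_{w_t^*}v_t)-\Pi_{w^*_t}(\phi_t+d_{t-1}).$$
We have $\Pi(w_{t-1}(\phi_{t-1}+d_{t-1}))=0$ and $w_{t-1}v_t=v_t$. Therefore
$$\Pi\big(w_t^*(\phi_t+d_{t-1})\big)=\Pi\big(v_t(1-\Gamma_t)+1_{G^c}v_t\Gamma_t+u_td_{t-1}\big).$$
Bound (11) applies to $v_t(1-\Gamma_t)$, because $1-\Gamma_t$ is centered, independent of $v_t$, and has range of dependence at most $2h_{t-1}$ in $x^{(2)}$. The second term has expected squared norm at most $Ca_t^2\ell_t/B$. By (9) and (10),
$$[d_t^*]_t\le2[d_{t-1}]_t+Ca_tB^{-1/2}.$$
The function $d_t^*$ does not depend on the choice of $I_{t+1}$. Averaging over that choice gives $[d_t^*]_{t+1}\le\sqrt2[d^*_t]_t$.

*Second half of a step.* In the same way, $d_t=d_t^*-\Pi_{w_t}(\phi_t+d^*_t)$, and
$$\Pi\big(w_t(\phi_t+d_t^*)\big)=\Pi\big(1_{\mathcal S_{t+1}}(v_t\Gamma_t-1_{G^c}v_t\Gamma_t-u_td_t^*)\big).$$
Averaging over the signs in $q_t$ shows that (11), with $t+1$ in place of $t$, applies to $1_{\mathcal S_{t+1}}v_t\Gamma_t$. The other terms are treated as before, and so
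$$[d_t]_{t+1}\le2[d_t^*]_{t+1}+Ca_tB^{-1/2}\le6[d_{t-1}]_t+C\sigma_JB^{-1/2}.$$

*Conclusion.* Since $\log6<2$, iteration gives $[d_J]_{J+1}\le C6^JB^{-1/2}\sigma_J=o(\sigma_J)$ as $N\to\infty$. Also $[W_J]_{J+1}=\sigma_J$ and $[\Pi g]_{J+1}=o(1)$. Hence some realization satisfies $|g-\Pi_{w_J}g|_0\ge\sigma_J/2$. Because $|g|_{\rm mix}\le Ch_0^{-s}$,
$$\beta\ge c\,(1+\mu^2)^{J/2}(N\log^2N)^{-s},$$
which proves the lemma. ∎

**Proof of Theorem 1:**

If $r\le(\log n)^5$, then $\rho_n\le\tau_n\log n$, and (i) follows from the lower bound of Theorem 2, which is proved independently below.

Let $r>(\log n)^5$, and suppose that $\eta_{m_*}\le\eta$ for a constant $\eta\in(0,1]$. Since $b(m_*)$ has the order of $(m_*\log n/n)^{1/2}$, both $\Delta/r$ and $(\Delta/r)(n/m_*)^{1/2}$ are $o(1)$. Also $\eta_m\le2^{-1/2}\eta_{2m}$. Summing the square roots of the bounds in Lemma 5 over $m=1,2,4,\dots,m_*/2$, and using the first part of Lemma 6, we get
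$$E|\alpha_{m_*}-1|\le C\sqrt\eta+Cr^{-1/4}\log n+o(1)=C\sqrt\eta+o(1).$$
The second part of Lemma 6 gives $E|\alpha_{m_*}-1|\ge1/3-o(1)$. This is a contradiction if $\eta$ is small enough. Therefore $\Delta\ge c\,r\rho_n(\log n)^{-5/2}$. The term $1/n$ in $\Delta$ is of smaller order, so (i) follows.

For (ii), only the case in which (2) fails remains. If $K>n$, then $R_n(\hat g)=\infty$. Otherwise $\zeta^2>c_0n/\log n$, and Lemma 2(i) applies. ∎

**Proof of Theorems 2 and 3:**

I use three standard facts about $S_m$.

- Every $v\in S_m$ satisfies $|v|_0\le Cm^{1/2}\|v\|_2$.
- A function with $|h|_s\le1$ lies within uniform distance $Cm^{-s}$ of $S_m$.
- For any density between $1/A$ and $A$, the $L_2$ projection onto $S_m$ has supremum norm operator bound $C$ (Huang, 2003, Appendix).

The first fact gives $\zeta^2\le Crm$ for $V_m$. So for $m\le m_1$, condition (2) holds for large $n$ and Lemma 2(ii) applies. By the other two facts, $e=g-T_mg$ has the form $\sum_je_j(x^{(j)})$ with $\int e_j=0$ and $|e_j|_0\le Cm^{-s}$. Thus
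$$|e|_0\le Crm^{-s},\qquad \|e\|_2\le Cr^{1/2}m^{-s},\qquad \hat g_m-g=-e+H_Xe+H_X\varepsilon.\tag{12}$$

Consider a centered Gaussian element of $V_m$ with covariance at most $2A/n$ times the identity. Each of its centered components has pointwise variance at most $Cm/n$. The supremum of a component is at most a constant times its maximum over $(s+1)m$ fixed points. The expected supremum norm of the element is therefore at most
$$Cr(m\log n/n)^{1/2}.\tag{13}$$
This controls $H_X\varepsilon$.

By (4), $|H_Xe|_0\le\zeta\|H_Xe\|_2=O_P(rm^{1/2-s})$, which is the bound behind (1). For a second bound, write $v=\Pi_fe=v_0+\sum_jv_j$ with $\int v_j=0$. Then $\|v\|_2\le A\|e\|_2$. The function $h_j=(e-v)-(e_j-v_j)$ does not depend on $x^{(j)}$, and $\|h_j\|_2\le\|e-v\|_2$. Hence
$$|E_f(h_j\,|\,x^{(j)})|\le A^2\|h_j\|_2\le Cr^{1/2}m^{-s}.$$
By the normal equations, $v_j$ is the projection of $e_j+E_f(h_j\,|\,x^{(j)})$ onto $S_m$ under the $j$th marginal density. It follows that $|v_j|_0\le Cr^{1/2}m^{-s}$, and so $|v|_0\le Cr^{3/2}m^{-s}$. By (4) and $m\le\sqrt n$, also
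$$|H_Xe-v|_0=|H_X(e-v)|_0=O_P(r^{3/2}m^{-s}).$$
The two bounds together give $|H_Xe|_0=O_P(r\,b(m))$. Taking $m=m_*$ proves the first rate of Theorem 3.

For the second rate, use (12) with $m=m_1$. Since $V_{m_0}\subset V_{m_1}$,
$$T_{m_0}\hat g_{m_1}-g=(T_{m_0}g-g)+T_{m_0}H_Xe+T_{m_0}H_X\varepsilon.\tag{14}$$
The first term is $O(rm_0^{-s})$. The second is at most $C(rm_0)^{1/2}\|H_Xe\|_2=O_P(rm_0^{1/2}m_1^{-s})$. The third is controlled by (13) with $m=m_0$. All three are $O_P(r\tau_n)$. This completes Theorem 3 and the upper bound of Theorem 2.

For the lower bound, take $f=1$ and $m=m_0$. For $k\in\{0,\dots,m-1\}^r$ and a small constant $a$, let
$$g_k=am^{-s-1/2}\sum_j\psi^m_{jk_j}\in\mathcal G.$$
A Hamming ball of radius $r/2$ contains at most $2^rm^{r/2}$ indices. So there are at least $(m/4)^{r/2}$ indices that differ pairwise in more than $r/2$ places. Maximizing coordinate by coordinate shows that the corresponding functions are at uniform distance at least $c\,a\,rm^{-s}$ from each other. The Kullback–Leibler divergences between their sample distributions are at most $a^2nrm^{-2s-1}\le Ca^2r\log n$. For small $a$, Fano's inequality shows that every rule for identifying the index errs with probability at least $1/2$ under some index. Hence $R_n(\tilde g)\ge c\,r\tau_n$ for every $\tilde g$. ∎

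**Proof of Theorem 4:**

Let $L=\exp(a\sqrt{\log n})$ for a constant $a>0$, and suppose that $R_n(\hat g)<\Delta:=n^{-s/(2s+1)}L$. By Lemma 2(i),
$$\zeta^2\le N:=64n^{1/(2s+1)}L^2=o(\sqrt n).$$
For $f\in\mathcal F$ and $g\in\mathcal G$, put $e=g-\Pi_fg$. Then $g-H_Xg=e-H_Xe$, and (4) gives $|H_Xe|_0=o_P(|e|_0)$ uniformly. By (3), the error of $\hat g$ is at least $|e|_0/2$ with probability at least $1/2-o(1)$. Hence $|e|_0\le2\Delta$ for all $f$ and $g$. Lemma 7 now gives $2\Delta\ge N^{-s}\exp(c\sqrt{\log N})$, that is,
$$2\cdot64^sL^{2s+1}\ge\exp\big(c\sqrt{\log N}\big).$$
This is false for small $a$ and large $n$, which proves the lower bound.

For the upper bound I use sparse tensor products; see Bungartz and Griebel (2004). Let $D_l$ be the Lebesgue projection onto $S_{2^l}\ominus S_{2^{l-1}}$, with $D_0$ the projection onto $S_1$. The spline facts give $|D_lh|_0\le C2^{-sl}|h|_s$. Applying this in each variable gives $|(D_k\otimes D_l)g|_0\le C2^{-s(k+l)}$ for $g\in\mathcal G$. Redefine
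$$T_m=\sum_{2^{k+l}\le m}D_k\otimes D_l,$$
and let $\hat g_m$ be the series estimator on its range. For $m\ge2$, summing over $k$ and $l$ gives $|g-T_mg|_0\le Cm^{-s}\log m$ and $\zeta^2\le Cm\log m$.

Take $\tilde g=T_{m_0}\hat g_{m_1}$, and use (14) with Lemma 2(ii). The three terms have orders at most
$$m_0^{-s}\log n,\qquad (m_0\log n)^{1/2}m_1^{-s}\log n,\qquad (m_0\log n)^{1/2}(\log n/n)^{1/2}.$$
For the last term, note that a function in the range of $T_{m_0}$ is a polynomial of bounded degree on each of $m_0^2$ squares, so its supremum is controlled by $Cm_0^2$ values. All three orders are $O(n^{-s/(2s+1)}(\log n)^2)$. ∎

## References

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato, 2015, Some new asymptotic theory for least squares series: pointwise and uniform results, Journal of Econometrics 186, 345-366.

Boucheron, S., G. Lugosi and P. Massart, 2013, Concentration Inequalities (Oxford University Press, Oxford).

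Bungartz, H.-J. and M. Griebel, 2004, Sparse grids, Acta Numerica 13, 147-269.

Chen, X. and T.M. Christensen, 2015, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, Journal of Econometrics 188, 447-465.

de Jong, R.M., 2002, A note on "Convergence rates and asymptotic normality for series estimators": uniform convergence rates, Journal of Econometrics 111, 1-9.

Gregory, K., E. Mammen and M. Wahl, 2021, Statistical inference in sparse high-dimensional additive models, Annals of Statistics 49, 1514-1536.

Horowitz, J.L. and E. Mammen, 2004, Nonparametric estimation of an additive model with a link function, Annals of Statistics 32, 2412-2443.

Huang, J.Z., 2003, Local asymptotics for polynomial spline regression, Annals of Statistics 31, 1600-1635.

Maran, D. and C. Szepesvári, 2026, Beyond least squares: uniform approximation and the hidden cost of misspecification, arXiv:2612.22499.

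Newey, W.K., 1997, Convergence rates and asymptotic normality for series estimators, Journal of Econometrics 79, 147-168.

Nisan, N. and M. Szegedy, 1994, On the degree of Boolean functions as real polynomials, Computational Complexity 4, 301-313.

Peng, J., 2026, Sup-norm convergence rates of nonparametric least squares estimators via local perturbations, arXiv:2612.09358.

Stone, C.J., 1982, Optimal global rates of convergence for nonparametric regression, Annals of Statistics 10, 1040-1053.

Stone, C.J., 1985, Additive regression and other nonparametric models, Annals of Statistics 13, 689-705.

Tropp, J.A., 2012, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12, 389-434.
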